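# Sharp finite-sample bias bounds for regression of exchangeable relational arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard errors for regressions on relational arrays must allow for dependence between relations that share an actor. The usual choice is the dyadic clustering estimator. Marrs, Fosdick and McCormick proposed pooling residual products by exchangeability. For one normal covariate and a single relational matrix, they stated that dyadic clustering is asymptotically biased downwards by at least twice the absolute bias of their estimator. We show that this comparison can fail because of the intercept, and that restoring the averages their estimator sets to zero gives a much stronger result. The comparison then holds for every number $n\ge5$ of actors and any number of relation types, and the errors need not be exchangeable. Its best constant is exactly $2+6(n-3)/\{n(n+1)\}$. With sender and receiver fixed effects the constant grows linearly in $n$, for the original estimator as well. For arbitrary fixed designs with exchangeable errors we bound the relative bias of the pooled estimator and construct a nonnegative, exactly unbiased version. We also find the limiting biases for general covariate distributions.

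## 1 Introduction

A relational array records interactions between pairs of actors, such as trade between countries, possibly in several contexts or periods. We study the regression

$$y_{ijr}=\alpha_r+\beta^Tx_{ijr}+\xi_{ijr}\qquad(i,j=1,\dots,n;\ i\ne j;\ r=1,\dots,R),\tag{1}$$

where $y_{ijr}$ is the relation of type $r$ from actor $i$ to actor $j$, and $x_{ijr}\in\mathbb R^p$. We call the matrix with fixed $r$ a slice. Errors that share an actor are usually correlated, and an estimator of $\operatorname{var}(\hat\beta)$ must account for this. There are two main approaches.

The first leaves these covariances unrestricted. It leads to the dyadic clustering estimator $\hat V_{DC}$ (Fafchamps and Gubert, 2007; Aronow et al., 2015), whose large-sample theory is given by Tabord-Meehan (2019) and Harrison and Jacho-Chávez (2026). The latter paper and Hounyo et al. (2026) also study jackknife alternatives. Finite-sample bias bounds for sandwich estimators are known for independent observations (Chesher and Jewitt, 1987) and disjoint clusters (Hansen, 2026), but dyadic clusters overlap. Boot et al. (2022) and Jing and Mikusheva (2026) remove bias under clustering by solving linear systems, in the tradition of Rao (1970). These constructions do not guarantee a nonnegative estimate.

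The second approach uses symmetry among the actors (Dawid, 1988; Li and Loken, 2002). Marrs et al. (2023) average residual products with the same configuration of indices to obtain the exchangeable estimator $\hat V_E$. Their main theorem takes $R=p=1$, a normal covariate and exchangeable errors. It states that

$$n^2\operatorname{Bias}(\hat V_{DC})\le-2n^2|\operatorname{Bias}(\hat V_E)|+O(n^{-1/2}).\tag{2}$$

We know of no later sharpening of this comparison.

In this paper we give an exact version. A change of estimator is needed, because (2) is false on an open set of parameter values, which Corollary 2 identifies. We therefore keep the averages over pairs of relations with no common actor, and call the result the full exchangeable estimator $\hat V_F$. Our main result, Theorem 1, is that for a normal covariate, every $n\ge5$ and every $R$,

$$\operatorname{Bias}(\hat V_{DC})\le-\frac{c_n}{n-1}\operatorname{var}(\hat\beta)\le-c_n|\operatorname{Bias}(\hat V_F)|,\qquad c_n=2+\frac{6(n-3)}{n(n+1)}.\tag{3}$$

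There is no remainder, the constant is best possible at each $n$, and the error covariances may vary across actors. We also treat fixed effects, arbitrary fixed designs and non-normal covariates. All proofs are in the supplementary material.

## 2 Inference in relational regression

### 2.1 Least squares and its variance

Throughout, $n\ge5$ and $N=n(n-1)$, and $\succeq$ is the positive semidefinite order. Let $M$ be the projection of $\mathbb R^{NR}$ that centres each slice. Let $X$ be the centred covariate matrix, of rank $p$, and put $P=X(X^TX)^{-1}X^T$. The least squares estimator and residuals are $\hat\beta=(X^TX)^{-1}X^Ty$ and $e=(I-P)My$.

We assume that $E(\xi\mid X)=0$ and that $\Omega=\operatorname{var}(\xi\mid X)$ does not depend on $X$. No higher moments of the errors are needed. The target is

$$V=\operatorname{var}(\hat\beta\mid X)=(X^TX)^{-1}X^T\Omega X(X^TX)^{-1}.\tag{4}$$

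Write $\operatorname{Bias}(\hat V\mid X)=E(\hat V\mid X)-V$, and let $\operatorname{Bias}(\hat V)$ be its expectation. Note that $\operatorname{var}(\hat\beta)=E(V)$.

### 2.2 Dyadic clustering estimator

Call relations $(i,j,r)$ and $(k,l,s)$ disjoint if $\{i,j\}\cap\{k,l\}=\varnothing$. Replace $\Omega$ in (4) by $ee^T$, with the entries for disjoint relations set to zero. The result is $\hat V_{DC}$. Like the other sandwich estimators below, it equals the slope block of the corresponding estimator for the design that includes the intercepts.

## 3 Standard errors under exchangeability

### 3.1 Invariant covariance matrices

Let $\pi$ range over the permutation matrices that relabel the actors and, separately, the slices. Let $\Pi(A)$ be the average of $\pi A\pi^T$, and call $A$ invariant if $\Pi(A)=A$. Jointly exchangeable arrays have invariant covariance matrices.

For symmetric $A$, the map $\Pi$ averages entries within six configurations, separately for $r=s$ and $r\neq s$. These are (0) the same ordered pair, (a) reciprocal pairs, (b) a common sender, (c) a common receiver, (d) one actor sending in one relation and receiving in the other, and (e) disjoint relations.

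Invariant matrices have a classical block form, of the kind used by Dawid (1988) and Li and Loken (2002). For $f\in\mathbb R^n$ with zero sum, define the isometries

$$(J_+f)_{ij}=\frac{f_i+f_j}{\{2(n-2)\}^{1/2}},\qquad(J_-f)_{ij}=\frac{f_i-f_j}{(2n)^{1/2}}.$$

The centred arrays in $\mathbb R^N$ form an orthogonal sum $\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$. Here $\mathcal H_1$ is the sum of the ranges of $J_+$ and $J_-$, identified in that order with $\mathbb R^2\otimes\mathbb R^{d_1}$. The spaces $\mathcal H_2$ and $\mathcal H_3$ consist of the symmetric and the antisymmetric arrays with zero row sums, and have dimensions $d_2$ and $d_3$. These numbers are

$$d_1=n-1,\qquad d_2=n(n-3)/2,\qquad d_3=(n-1)(n-2)/2,$$

so $d_1<d_2<d_3$. On $\mathbb R^R$, let $E_1=11^T/R$ and $E_2=I-E_1$, with ranks $\mu_1=1$ and $\mu_2=R-1$. The nonzero spaces $\mathcal H_k\otimes\operatorname{range}(E_\eta)$ are the strata.

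Each stratum has the form $\mathbb R^m\otimes\mathbb R^\nu$, with $m\in\{1,2\}$ and $\nu=\mu_\eta d_k\ge n-1$. For a unit vector $u\in\mathbb R^m$, let $T_u:\mathbb R^\nu\to\mathbb R^{NR}$ be the isometry $f\mapsto u\otimes f$.

**Proposition 1.** *An invariant matrix $A$ commutes with $M$ and acts on stratum $(k,\eta)$ as $A_k^{(\eta)}\otimes I$. The block $A_1^{(\eta)}$ is $2\times2$, the other blocks are scalars, and every choice of blocks occurs. For any matrix $A$,*

$$u^T\Pi(A)_k^{(\eta)}u=\nu^{-1}\operatorname{tr}(T_u^TAT_u).\tag{5}$$

### 3.2 Regular covariance matrices

Our comparison requires that actor effects contribute nonnegative variance on average. Put $u_+=(1,0)^T$.

**Definition 1.** A covariance matrix $\Omega$ is *regular* if $A=\Pi(\Omega)$ satisfies $A_1^{(\eta)}\succeq A_2^{(\eta)}u_+u_+^T$ for each $\eta$.

**Proposition 2.** *The covariance matrix of $\xi$ is regular in both of the following cases.*

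*(i) It is invariant, vanishes for disjoint relations, and has parameters that define a covariance matrix for every $n$.*

*(ii) $\xi_{ijr}=a_{ir}+b_{jr}+g_{ijr}$, where the vectors $(a_{ir},b_{ir})_{r\le R}$, one for each actor, and $(g_{ijr},g_{jir})_{r\le R}$, one for each unordered pair, are mutually uncorrelated. Their covariance matrices are arbitrary and need not be equal.*

Case (i) contains the setting of (2). Case (ii) allows any dependence across slices. It also allows heterogeneity in configurations (b), (c) and (d), which the theory of Marrs et al. (2023) excludes.

## 4 Definition and evaluation of exchangeable estimators

### 4.1 The full exchangeable estimator

Define $\hat V_F$ by replacing $\Omega$ in (4) with $\hat\Omega_F=\Pi(ee^T)$. The estimator $\hat V_E$ of Marrs et al. (2023) uses the same matrix with its entries of type (e) set to zero. Fitting an intercept makes disjoint residuals correlated even when disjoint errors are not, and discarding these entries causes a bias.

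The estimator $\hat V_F$ is always positive semidefinite. It is the covariance matrix of $(X^TX)^{-1}X^T\pi e$ under a random relabelling $\pi$, and so is related to the residual permutation methods of Dekker et al. (2007).

### 4.2 Comparison with dyadic clustering

**Theorem 1.** *Let $n\ge5$, $R\ge1$ and $p=1$. Suppose the covariate array is normal, with mean constant within slices and an invariant, regular covariance matrix. Let $\Omega$ be any regular covariance matrix. Then (3) holds:*

$$\operatorname{Bias}(\hat V_{DC})\le-\frac{c_n}{n-1}\operatorname{var}(\hat\beta)\le-c_n|\operatorname{Bias}(\hat V_F)|.$$

*For each $n$ and $R$ there is a sequence of such models along which*

$$\frac{\operatorname{Bias}(\hat V_{DC})}{\operatorname{var}(\hat\beta)}\to-\frac{c_n}{n-1},\qquad\frac{\operatorname{Bias}(\hat V_F)}{\operatorname{var}(\hat\beta)}\to\frac1{n-1}.$$

*Hence $c_n$ cannot be increased.*

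The bound is relative to the true variance, so it is informative at any rate of convergence of $\hat\beta$. With independent, identically distributed errors, for example, both sides of (2) tend to zero, while (3) still gives a strictly negative bias. With 20 actors, dyadic clustering understates the variance by more than 11% in every model covered.

Gravity models for trade often include sender and receiver effects. The gap is then much larger, and regularity is not needed.

**Corollary 1.** *Replace $\alpha_r$ in (1) by fixed effects $\alpha_{ir}+\gamma_{jr}$, and let $M$ be the projection that removes them. Let $p=1$, and let the covariate be normal with mean constant within slices and invariant covariance. Then, for every $\Omega$,*

$$\operatorname{Bias}(\hat V_{DC})\le-\frac{2n-9}{d_2}\operatorname{var}(\hat\beta)\le-(2n-9)\max\left\{|\operatorname{Bias}(\hat V_F)|,\tfrac12|\operatorname{Bias}(\hat V_E)|\right\}.$$

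### 4.3 Arbitrary designs

We return to model (1). The bound on the bias of $\hat V_F$ needs no assumption on the covariates.

**Theorem 2.** *For every $p$, $R$ and $X$, and every invariant $\Omega$,*

$$\operatorname{Bias}(\hat V_F\mid X)\succeq-\frac p{n-1}V,\qquad\operatorname{tr}\{X^TX\operatorname{Bias}(\hat V_F\mid X)\}\le\frac p{n-1}\operatorname{tr}(X^TXV).$$

*In particular, $|\operatorname{Bias}(\hat V_F\mid X)|\le V/(n-1)$ when $p=1$. For each $p\le n-1$ the first bound is attained with $V\neq0$.*

Thus $(n-1)\hat V_F/(n-1-p)$ is never biased downwards when $p\le n-2$.

The bias can also be removed. Fix $c\in\mathbb R^p$ and put $a=X(X^TX)^{-1}c$. Choose an orthonormal eigenbasis for each block of $\Pi(aa^T)$. This gives at most eight vectors $u$ in all. Let $s_u^2$ be the residual mean square from regressing $T_u^Ty$ on $T_u^TX$ without an intercept, and define

$$\hat V_U=\sum_u\|T_u^Ta\|^2s_u^2.$$

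Separate regressions within strata go back to Nelder (1965) and Swamy and Arora (1972). The additional step here is to split each $2\times2$ block along directions chosen from the design.

**Theorem 3.** *Let $p\le n-2$. For every $X$ and every invariant $\Omega$, the estimator $\hat V_U$ is nonnegative and $E(\hat V_U\mid X)=c^TVc$. With normal errors,*

$$\operatorname{var}(\hat V_U\mid X)\le\frac{2(c^TVc)^2}{n-1-p}.$$

*When $p=n-1$, there are $X$ and $c$ for which no estimator of $c^TVc$ is unbiased for all coefficients and all invariant $\Omega$.*

### 4.4 Limiting bias for general covariates

We now determine when (2) holds, and how far the assumptions of Theorem 1 can be relaxed. Let $R=1$ and fix $p$. Let $\Omega$ be as in Proposition 2(i), with fixed entries $\phi_0,\phi_a,\phi_b,\phi_c,\phi_d$, and put

$$\Phi=\begin{pmatrix}\phi_b&\phi_d\\\phi_d&\phi_c\end{pmatrix}.$$

Let $x_{ij}=f(\zeta_i,\zeta_j,\zeta_{\{i,j\}})$ with independent uniform arguments. This is the general form of an infinite exchangeable array whose subarrays on disjoint sets of actors are independent (Hoover, 1979; Aldous, 1981). Assume finite fourth moments, and standardize $x_{ij}$ to mean zero and identity covariance. Let $X_{ij}$ be the $2\times p$ matrix with rows $x_{ij}^T$ and $x_{ji}^T$. Define $U_i=E(X_{ij}\mid\zeta_i)$, $U=U_1$ and

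$$H=E(X_{12}^TX_{12}\mid\zeta_1),\qquad W=U^T\Phi U+E(U_2^T\Phi X_{21}\mid\zeta_1),$$

$$\Sigma=E(U^T\Phi U),\qquad\Gamma=(1^T\Phi1)E(U^T11^TU),$$

$$D=E(U\Sigma U^T-UU^T\Phi-\Phi UU^T).$$

**Theorem 4.** *As $n\to\infty$, the conditional biases of $\hat V_{DC}$, $\hat V_F$ and $\hat V_E$, multiplied by $n^2$, converge in probability to*

$$B_{DC}=E(H\Sigma H-HW-W^TH)-\Gamma,\qquad B_F=E(U^TDU),\qquad B_E=B_F-\Gamma.$$

*For one normal covariate the unconditional biases have the same limits.*

For $p=1$, put $C=E(UU^T)$. This is the analogue of $\Phi$ for the covariate. Then

$$\Sigma=\operatorname{tr}(\Phi C),\qquad\Gamma=(1^T\Phi1)(1^TC1),\qquad B_F=\Sigma\operatorname{tr}(C^2)-2\operatorname{tr}(\Phi C^2).$$

**Corollary 2.** *For one normal covariate, $B_{DC}=2B_F-4\Sigma-\Gamma$ and $B_{DC}\le-|B_E|-\Sigma$. The limiting form of (2), namely $B_{DC}\le-2|B_E|$, holds if and only if $\Gamma\le4\Sigma$. No constant larger than 1 can replace 2 for all parameter values.*

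For example, take $x_{ij}=a_i$ and $\xi_{ij}=b_j$, with independent standard normal variables. Then $B_{DC}=B_E=-1$.

Apart from $\Gamma$, the formulas for one normal covariate are those of Marrs et al. (2023). Their proof discards the intercept terms by bounding the sum of the entries of a matrix by its Frobenius norm. That sum can be of order $n^3$, while the norm is of order $n^{3/2}$.

Call a covariate additive if $x_{ij}=a_i+b_j+g_{ij}$, where the centred pairs $(a_i,b_i)$ and $(g_{ij},g_{ji})$ are mutually independent.

**Corollary 3.** *(i) Let $p=1$. For an additive covariate whose actor effects $(a_i,b_i)$ have independent principal components with kurtosis at most 3, we have $B_{DC}\le-2|B_F|$. This can fail at every kurtosis above 3, and $B_{DC}>0$ is possible at every kurtosis above 5.*

*(ii) With independent, identically distributed normal covariate arrays, the comparison can fail when $p=2$, and $B_{DC}$ can be positive definite when $p=4$.*

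## 5 Discussion

The downward bias of dyadic clustering holds at every sample size for one normal covariate, and it does not depend on exchangeability of the errors. It does depend on the covariate distribution: by Corollary 3, neither normality nor $p=1$ can simply be dropped from Theorem 1. With exchangeable errors, the guarantees for $\hat V_F$ and $\hat V_U$ hold for every design.

The extremal covariances in Theorem 1 depend on $n$. For parameters fixed as $n$ grows, the limiting constant 2 is still best possible (Section S4.2). All of our results concern variance estimation, and they do not by themselves give coverage probabilities.

# Supplementary material

## S1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $R=1$. The maps $J_\pm$ commute with relabelling, and the constants, $\mathcal H_2$ and $\mathcal H_3$ are preserved by it. So every matrix of the stated block form, with one further scalar acting on the constants, is invariant. These matrices form a space of dimension $1+4+1+1=7$.

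Ordered pairs of relations fall into seven orbits, since configuration (d) splits in two. The invariant matrices therefore also have dimension 7, and the two spaces coincide. For $R>1$, take tensor products with $E_1$ and $E_2$; both dimensions become 14.

Finally, $T_uT_u^T$ is invariant. Hence $\operatorname{tr}\{T_uT_u^T\Pi(A)\}=\operatorname{tr}(T_uT_u^TA)$, which is (5). ∎

*Proof of Proposition 2.* Write $\Pi(\Omega)=\sum_\eta A^{(\eta)}\otimes E_\eta$. In both cases $A^{(\eta)}$ vanishes in configuration (e). Let $\Phi^{(\eta)}$ hold its entries of types (b), (c) and (d), arranged as in $\Phi$. Let $S$ map $(a,b)\in\mathbb R^{2n}$ to the array $(a_i+b_j)$, and let $P_+$ and $P_-$ project onto the symmetric and antisymmetric arrays. Matching entries gives

$$A^{(\eta)}=S(\Phi^{(\eta)}\otimes I_n)S^T+\omega_+P_++\omega_-P_-\tag{S1}$$

for suitable scalars $\omega_\pm$. The first term vanishes on $\mathcal H_2\oplus\mathcal H_3$, so $\omega_+=A_2^{(\eta)}\ge0$ and $\omega_-=A_3^{(\eta)}\ge0$. If $\Phi^{(\eta)}\succeq0$, then $A_1^{(\eta)}\succeq\operatorname{diag}(\omega_+,\omega_-)$, which gives regularity.

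It remains to see that $\sum_\eta\Phi^{(\eta)}\otimes E_\eta\succeq0$. In case (i), this matrix is the limiting covariance of one actor's row and column means. In case (ii), it is the covariance of $(a_{ir},b_{ir})_{r\le R}$, averaged over actors and permutations of slices. ∎

## S2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Replace $\Omega$ by $M\Omega M$, which changes neither $V$ nor the blocks. Then $E(\hat\Omega_F\mid X)=\Pi(A)$, where $A=(I-P)\Omega(I-P)\succeq0$.

Fix a stratum and a unit vector $u$, and put $\omega_u=u^T\Omega_k^{(\eta)}u$. The kernel of $X^TT_u$ has dimension at least $\nu-p$. Each unit vector $f$ in it has $PT_uf=0$, and so $f^TT_u^TAT_uf=\omega_u$. Therefore $\operatorname{tr}(T_u^TAT_u)\ge(\nu-p)\omega_u$. By (5) and $\nu\ge n-1$,

$$\Pi(A)\succeq\{1-p/(n-1)\}\Omega.$$

This is the first bound.

Next let $B=\Pi(P)$. By (5), $0\preceq B\preceq pI/(n-1)$. The map $\Pi$ is self-adjoint for the trace inner product, and $\Pi(P\Omega)=B\Omega$. Hence

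$$\operatorname{tr}\{X^TX\operatorname{Bias}(\hat V_F\mid X)\}=\operatorname{tr}\{P\,\Pi(A-\Omega)\}=\operatorname{tr}(BP\Omega P)-2\operatorname{tr}(B^2\Omega).\tag{S2}$$

The right side is at most $p\operatorname{tr}(P\Omega)/(n-1)$, and $\operatorname{tr}(P\Omega)=\operatorname{tr}(X^TXV)$. This is the second bound.

For equality in the first bound, let $\Omega$ be the projection onto $\operatorname{range}(J_-)\otimes\operatorname{range}(E_1)$, and take the columns of $X$ in that space. Then $A=\Omega-P$ and $\Pi(P)=p\Omega/(n-1)$. ∎

*Proof of Theorem 3.* Write $\nu_u$ for the value of $\nu$ in the stratum of $u$. By (5) and the choice of eigenvectors,

$$\Pi(aa^T)=\sum_u\nu_u^{-1}\|T_u^Ta\|^2\,T_uT_u^T.$$

Hence $c^TVc=\operatorname{tr}\{\Omega\,\Pi(aa^T)\}=\sum_u\|T_u^Ta\|^2\omega_u$.

The vector $T_u^Ty$ has mean $T_u^TX\beta$ and covariance $\omega_uI$. Its regression has $k_u=\nu_u-\operatorname{rank}(T_u^TX)\ge n-1-p$ residual degrees of freedom, so $E(s_u^2\mid X)=\omega_u$. With normal errors, $s_u^2$ has standard deviation $\omega_u(2/k_u)^{1/2}$. Minkowski's inequality then gives the variance bound.

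For $p=n-1$, let the covariates indicate senders $1,\dots,n-1$, and let $c$ select $\beta_1$. Take $\xi_{ijr}=\tau a_i+\varepsilon_{ijr}$ with independent standard normal variables. Given the $a_i$, the data follow (1) with shifted coefficients and $\Omega=I$. An unbiased estimator would therefore have the same mean for every $\tau$. But $\operatorname{var}(\hat\beta_1\mid X)$ exceeds its value at $\tau=0$ by $2\tau^2$. ∎

## S3 Proof of Theorem 1: comparison with dyadic clustering

### S3.1 Notation and preliminaries

We write the expectation of $\hat V_{DC}$ as the mean of a ratio of polynomials in the covariate. We prove an inequality for the numerators, and then restore the denominator.

First we reduce to invariant errors. Let $x\sim N(0,\Psi)$ be the centred covariate. Each of $V$, $E(\hat V_{DC}\mid x)$, $E(\hat V_F\mid x)$ and $E(\hat V_E\mid x)$ is linear in $\Omega$. Each is unchanged by $(x,\Omega)\mapsto(\pi x,\pi\Omega\pi^T)$. Since $\pi x$ has the law of $x$, their expectations depend on $\Omega$ only through $M\Pi(\Omega)M$. We may thus take $\Omega$, like $\Psi$, to be invariant and zero on arrays that are constant within slices. The second inequality in (3) now follows from Theorem 2.

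Put

$$q=x^Tx,\qquad z=\Omega x,\qquad v=x^T\Omega x,\qquad t_k=\operatorname{tr}(\Psi^k),\qquad v_k=\operatorname{tr}(\Omega\Psi^k).$$

Every nonzero eigenvalue of $\Psi$ has multiplicity at least $d_1\ge4$. Therefore

$$\|\Psi\|\le t_1/d_1,\qquad t_2\le t_1^2/d_1,\qquad E(q^{-1})<\infty.\tag{S3}$$

In this section, $x_{ij}\in\mathbb R^R$ collects a relation over the slices, and $A_{12,34}$ is the corresponding $R\times R$ block of $A$. Since $x^Te=0$, the sum over overlapping pairs is minus the sum over disjoint pairs:

$$\hat V_{DC}=-q^{-2}\sum_{i,j,k,l\text{ distinct}}(x_{ij}^Te_{ij})(x_{kl}^Te_{kl}).$$

There are $N_e=n(n-1)(n-2)(n-3)$ terms. Also,

$$E(ee^T\mid x)=\Omega-(xz^T+zx^T)/q+vxx^T/q^2.$$

Exchangeability then gives

$$E(\hat V_{DC})=N_eE(q^{-4}G),\qquad E(V)=E(q^{-4}\,q^2v),\tag{S4}$$

where

$$G=-q^2x_{12}^T\Omega_{12,34}x_{34}+2q\|x_{12}\|^2x_{34}^Tz_{34}-v\|x_{12}\|^2\|x_{34}\|^2.$$

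Let $\kappa=2(n-1)/(n-2)$. For an invariant matrix $A=MAM$, not necessarily symmetric,

$$A_{12,34}=-N^{-1}\sum_\eta L_\eta(A)E_\eta,\qquad L_\eta(A)=\kappa\,u_+^TA_1^{(\eta)}u_+-(\kappa-1)A_2^{(\eta)}.\tag{S5}$$

It suffices to check this for $R=1$. The entry is unchanged by swapping actors 1 and 2, or 3 and 4, so only the parts of $A$ that map symmetric arrays to symmetric arrays contribute. The projection onto the range of $J_+$ has entry $-2/\{n(n-2)\}=-\kappa/N$. The projection onto the constants has entry $1/N$, and $P_+$ has entry zero. By subtraction, the projection onto $\mathcal H_2$ has entry $(\kappa-1)/N$.

Finally, define $[A,B]=\sum_\eta\mu_\eta L_\eta(A)L_\eta(B)$, which equals $N^2\operatorname{tr}(A_{12,34}B_{12,34})$.

### S3.2 Lemmas in support of Theorem 1

**Lemma S1.** *We have*

$$E(q^2v)=v_1(t_1^2+2t_2)+4t_1v_2+8v_3,\qquad N^2E(G)=v_1(t_1^2+4t_2)+\Lambda,$$

*where*

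$$\begin{aligned}\Lambda={}&-(t_1^2+2t_2)[\Psi,\Omega]-4t_1[\Psi^2,\Omega]-8[\Psi^3,\Omega]\\&+4t_1[\Psi,\Psi\Omega]+8[\Psi^2,\Psi\Omega]+8[\Psi,\Psi^2\Omega]\\&-8[\Psi,\Psi\Omega\Psi]-2v_1[\Psi,\Psi].\end{aligned}$$

*Proof.* By Isserlis' formula for normal moments and (S5),

$$\begin{aligned}N^2E(x_{12}^T\Omega_{12,34}x_{34})&=[\Psi,\Omega],\\N^2E(\|x_{12}\|^2x_{34}^Tz_{34})&=t_1v_1+2[\Psi,\Psi\Omega],\\N^2E(\|x_{12}\|^2\|x_{34}\|^2)&=t_1^2+2[\Psi,\Psi].\end{aligned}$$

Suppose a polynomial $h(x)$ has mean $m(\Psi)$, and $A$ is symmetric. The same formula gives

$$E\{(x^TAx)h(x)\}=\operatorname{tr}(A\Psi)m(\Psi)+2\frac{d}{d\epsilon}m(\Psi+\epsilon\Psi A\Psi)\Big|_{\epsilon=0},$$

because the two factors of $x^TAx$ are paired either with each other or with two factors of $h$. We apply this with $A=I$ and $A=\Omega$. Both choices keep $\Psi+\epsilon\Psi A\Psi$ invariant, and we obtain

$$\begin{aligned}N^2E(q^2x_{12}^T\Omega_{12,34}x_{34})&=(t_1^2+2t_2)[\Psi,\Omega]+4t_1[\Psi^2,\Omega]+8[\Psi^3,\Omega],\\N^2E(q\|x_{12}\|^2x_{34}^Tz_{34})&=v_1(t_1^2+2t_2)+2t_1v_2+2t_1[\Psi,\Psi\Omega]\\&\quad+4[\Psi^2,\Psi\Omega]+4[\Psi,\Psi^2\Omega],\\N^2E(v\|x_{12}\|^2\|x_{34}\|^2)&=v_1t_1^2+2v_1[\Psi,\Psi]+4t_1v_2+8[\Psi,\Psi\Omega\Psi].\end{aligned}$$

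Adding these with weights $-1,2,-1$ gives $N^2E(G)$. Two applications with $A=I$, starting from $E(v)=v_1$, give $E(q^2v)$. ∎

**Lemma S2.** *If $\Psi$ and $\Omega$ are regular, then $\Lambda\le4t_1v_2$.*

*Proof.* Both sides are linear in $\Omega$. By regularity, $\Omega$ is a nonnegative combination of matrices supported on a single $\eta$, whose nonzero blocks take one of three forms:

1. $\Omega_3=1$;
2. $\Omega_1=ww^T$ for some $w\in\mathbb R^2$;
3. $\Omega_1=u_+u_+^T$ and $\Omega_2=1$.

Fix $\eta$ and drop it from the notation. Put $h_k=u_+^T\Psi_1^ku_+$ and $\ell_k=L(\Psi^k)$. Jensen's inequality and regularity give $h_k\ge h_1^k\ge\Psi_2^k$. Since $n\ge5$, we have $\kappa\le8/3$ and $\kappa/d_1\le2/3$. Using $t_k\ge d_1h_k$ and (S3),

$$0\le h_k\le\ell_k\le\kappa h_k\le\tfrac23t_k,\qquad\ell_2\le\kappa\|\Psi\|h_1\le t_1\ell_1.\tag{S6}$$

In the first case, $\Lambda=-2v_1[\Psi,\Psi]\le0$.

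In the second case, let $m_k=\kappa^{1/2}u_+^T\Psi_1^kw$, so that $L(\Psi^j\Omega\Psi^k)=m_jm_k$. Drop the nonpositive terms $-8[\Psi^3,\Omega]$ and $-2v_1[\Psi,\Psi]$, and regroup the rest:

$$\Lambda/\mu\le-\ell_1(t_1m_0-2m_1)^2-4(t_1\ell_2m_0^2-2\ell_2m_0m_1+\ell_1m_1^2)-2\ell_1(t_2m_0^2-4m_0m_2).$$

The middle quadratic form is nonnegative, because $\ell_2^2\le t_1\ell_1\ell_2$. The last term is at most $8\ell_1m_2^2/t_2$. Here $v_2=\mu d_1w^T\Psi_1^2w$, so the Cauchy–Schwarz inequality gives

$$m_2^2\le\kappa h_2\,w^T\Psi_1^2w\le\frac{2t_2v_2}{3\mu d_1}.$$

Thus $\Lambda\le32t_1v_2/(9d_1)\le t_1v_2$.

In the third case, $L(\Omega)=1$ and $L(\Psi^k\Omega)=\ell_k$. Hence

$$\begin{aligned}\Lambda/\mu={}&-(t_1^2+2t_2)\ell_1-4t_1\ell_2-8\ell_3+4t_1\ell_1^2+16\ell_1\ell_2\\&-8\ell_1L(\Psi\Omega\Psi)-2v_1[\Psi,\Psi]/\mu.\end{aligned}$$

We use the lower bounds

$$L(\Psi\Omega\Psi)=\kappa h_1^2-(\kappa-1)\Psi_2^2\ge h_1\ell_1\ge\tfrac38\ell_1^2,$$

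$$v_k\ge\mu d_1h_k\ge\tfrac32\mu\ell_k,\qquad[\Psi,\Psi]\ge\ell_1^2,\qquad2t_2\ge3\ell_2.$$

They give

$$\Lambda/\mu\le-\ell_1(t_1^2-4t_1\ell_1+6\ell_1^2)+\ell_2(13\ell_1-4t_1).$$

The first term is nonpositive. By (S6), the second is at most $14t_1\ell_2/3$. Since $\mu\ell_2\le2v_2/3$, we get $\Lambda\le28t_1v_2/9$. ∎

### S3.3 Proof of the inequality

By (S3), $(t_1^2+4t_2)/(t_1^2+2t_2)\le\rho$, where $\rho=(d_1+4)/(d_1+2)$. Lemmas S1 and S2 therefore show that

$$E_\Psi(G-\rho N^{-2}q^2v)\le0\tag{S7}$$

for every nonzero, invariant, regular $\Psi=M\Psi M$.

To restore the denominator we use a standard device for ratios of normal quadratic forms (Magnus, 1986). Let $h=G-\rho N^{-2}q^2v$ and $\Psi_\tau=\Psi(I+2\tau\Psi)^{-1}$. Since $q^{-4}=\frac16\int_0^\infty\tau^3\exp(-\tau q)\,d\tau$,

$$E_\Psi(q^{-4}h)=\frac16\int_0^\infty\tau^3\det(I+2\tau\Psi)^{-1/2}E_{\Psi_\tau}(h)\,d\tau.$$

Fubini's theorem applies because $|h|/q^3$ is bounded and $E(q^{-1})<\infty$.

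The map $A\mapsto A(I+2\tau A)^{-1}=\{I-(I+2\tau A)^{-1}\}/(2\tau)$ preserves the order of positive semidefinite matrices. It sends $\Psi_2u_+u_+^T$ to $\Psi_2(1+2\tau\Psi_2)^{-1}u_+u_+^T$. Hence $\Psi_\tau$ is regular, and the integrand is nonpositive by (S7). From (S4),

$$E(\hat V_{DC})\le\frac{N_e}{N^2}\rho\,E(V)=\frac{(n-2)(n-3)(n+3)}{n(n-1)(n+1)}E(V)=\Big(1-\frac{c_n}{n-1}\Big)E(V).$$

This proves (3).

### S3.4 Sharpness

Repeating one slice $R$ times changes none of $\hat\beta$, $\hat V_{DC}$ and $\hat V_F$, and it preserves regularity. So take $R=1$. Let $Q$ and $P_3$ project onto the range of $J_-$ and onto $\mathcal H_3$. Set $\Omega=P_3$ and $\Psi=Q+\epsilon^2P_3$. Both are regular, and by (S5) both vanish for disjoint relations.

Put $\theta=\|P_3x\|^2/q$, so that $V=\theta/q$. Given $(q,\theta)$,

$$q^{-1/2}x=(1-\theta)^{1/2}f+\theta^{1/2}g,$$

where $f$ and $g$ are independent and uniform on the unit spheres of the two ranges. The entries $f_{12}$ and $f_{34}$ are $(d_1/N)^{1/2}$ times orthogonal coordinates of a uniform unit vector in $\mathbb R^{d_1}$. Thus

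$$E(f_{12}^2)=E(g_{34}^2)=N^{-1},\qquad E(f_{12}f_{34})=0,\qquad E(f_{12}^2f_{34}^2)=\frac{d_1}{N^2(d_1+2)}.$$

Terms of $G$ that are odd in $g$ have mean zero. It follows that

$$\frac{N_eE(q^{-4}G\mid q,\theta)}V=\frac{N_e}{N^2}\Big(2-\frac{d_1}{d_1+2}\Big)+O(\theta)=\frac{N_e}{N^2}\rho+O(\theta).$$

By (5), $\Pi(P)=(1-\theta)Q/d_1+\theta P_3/d_3$. So (S2) gives

$$\frac{\operatorname{Bias}(\hat V_F\mid x)}V=\frac{(1-\theta)^2}{d_1}+\frac{\theta^2-2\theta}{d_3}=\frac1{d_1}+O(\theta).$$

The constants in both remainders depend only on $n$.

It remains to show that $E(\theta V)/E(V)\to0$ as $\epsilon\to0$. Write $V=\epsilon^2Y_3/(Y_1+\epsilon^2Y_3)^2$, with independent $Y_k\sim\chi^2_{d_k}$. For fixed $\delta>0$,

$$\epsilon^{-2}E(V1_{\theta>\delta})\le\epsilon^{-4}E\{Y_3^{-1}\operatorname{pr}(Y_1<\epsilon^2Y_3/\delta\mid Y_3)\}=O(\epsilon^{d_1-4}).$$

Meanwhile $\epsilon^{-2}E(V)$ increases to $E(Y_3)E(Y_1^{-2})$. This limit is positive, and it is infinite when $d_1=4$. Hence $E(V1_{\theta>\delta})/E(V)\to0$ for every $d_1\ge4$ and every $\delta>0$, which completes the proof of Theorem 1. ∎

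### S3.5 Proof of Corollary 1

Now $M$ projects each slice onto $\mathcal H_2\oplus\mathcal H_3$. After the reduction in Section S3.1, $\Psi_1^{(\eta)}=\Omega_1^{(\eta)}=0$. Every remaining stratum has $\nu\ge d_2$. So $t_2\le t_1^2/d_2$, and the proof of Theorem 2 gives $|\operatorname{Bias}(\hat V_F)|\le E(V)/d_2$.

If the only nonzero block of $\Omega$ is $\Omega_3^{(\eta)}=1$, then $\Lambda\le0$ as before. If it is $\Omega_2^{(\eta)}=1$, the terms of $\Lambda$ cancel to leave

$$\Lambda=-\mu_\eta(\kappa-1)^2(t_1^2+2t_2)\Psi_2^{(\eta)}-2v_1[\Psi,\Psi]\le0.$$

The matrix $\Psi_\tau$ is supported on the same strata as $\Psi$. Section S3.3 therefore applies with $\rho=(d_2+4)/(d_2+2)$. Since

$$d_2\Big(1-\frac{N_e}{N^2}\rho\Big)\ge d_2\frac{4n-6}N-2=2n-9+\frac2{n-1},$$

we obtain the bound for $\hat V_{DC}$.

To treat $\hat V_E$, note that the indicator matrix of disjoint relations acts as $2I$ on $\mathcal H_2$ and as zero on $\mathcal H_3$. Let $x_2^{(\eta)}$ be the component of $x$ in stratum $(2,\eta)$. By (S5) and $2(\kappa-1)/N=1/d_3$,

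$$0\le\hat V_F-\hat V_E=\frac1{d_3q^2}\sum_\eta(\hat\Omega_F)_2^{(\eta)}\|x_2^{(\eta)}\|^2\le\frac{\hat V_F}{d_3}.$$

Hence $(1-1/d_3)(1-1/d_2)E(V)\le E(\hat V_E)\le(1+1/d_2)E(V)$, and so $|\operatorname{Bias}(\hat V_E)|\le2E(V)/d_2$. ∎

## S4 Proof of Theorem 4 and its corollaries

### S4.1 Proof of Theorem 4

Let $Z=\Omega X/n$, with rows $z_{ij}^T$, and define $Z_{ij}$ in the same way as $X_{ij}$. Let $J$ be the $2\times2$ matrix that swaps rows, so $X_{ji}=JX_{ij}$. Put $\bar U_i=n^{-1}\sum_{j\neq i}X_{ij}$.

Given $\zeta_i$, the variables attached to different $j$ are independent and identically distributed. Hence $\bar U_i\to U_i$ in $L^4$. The overall mean of the covariates then tends to zero in $L^4$, so centring affects none of the limits below. By (S1),

$$Z_{ij}=\Phi\bar U_i+J\Phi\bar U_j+O(\|X_{ij}\|/n),$$

which converges in $L^4$ to $\Phi U_i+J\Phi U_j$. Consequently, in $L^2$,

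$$n^{-1}\sum_jZ_{1j}\to\Phi U,\qquad n^{-1}\sum_jX_{1j}^TX_{1j}\to H,\qquad n^{-1}\sum_jZ_{1j}^TX_{1j}\to W.\tag{S8}$$

The same holds for each actor $i$, with the same $L^2$ error, and the limits for different actors are independent copies. So the average over $i$ of a product of two such actor means converges in $L^1$ to the expected product of the limits.

In particular, $A_n=X^TX/n^2\to I$ and $\Sigma_n=A_n^{-1}(X^TZ/n^2)A_n^{-1}\to\Sigma$ in probability. Let $\omega=1^T\Omega1/N^2$. Then $n\omega\to1^T\Phi1$ and $M\Omega M=\Omega-\omega11^T$. We have the exact identity

$$\Delta:=n\{E(ee^T\mid X)-\Omega\}=-n\omega11^T-XA_n^{-1}Z^T-ZA_n^{-1}X^T+X\Sigma_nX^T.\tag{S9}$$

Each estimator applies to $ee^T$ a linear map $\mathcal L$ that fixes $\Omega$. Its conditional bias times $n^2$ is therefore

$$A_n^{-1}\{n^{-3}X^T\mathcal L(\Delta)X\}A_n^{-1}.\tag{S10}$$

For dyadic clustering, take conformable matrix-valued arrays $f$ and $g$, and put $\bar f_i=n^{-1}\sum_j(f_{ij}+f_{ji})$. Then

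$$n^{-3}\sum_{ij,\,kl\text{ overlapping}}f_{ij}g_{kl}=n^{-1}\sum_i\bar f_i\bar g_i-n^{-3}\sum_{i<j}(f_{ij}+f_{ji})(g_{ij}+g_{ji}).$$

The last term is $O_p(n^{-1})$ when the entries are bounded in $L^2$. Apply this entrywise to the four terms of (S9), taking the entries of $A_n^{-1}$ and $\Sigma_n$ outside the sums. The arrays involved are $x_{ij}$, $x_{ij}x_{ij}^T$, $z_{ij}x_{ij}^T$ and their transposes. By (S8), the four limits are $-\Gamma$, $-E(HW)$, $-E(W^TH)$ and $E(H\Sigma H)$. Their sum is $B_{DC}$.

For $\hat V_E$, arrange the averages of $\Delta$ over configurations (b), (c) and (d) as in $\Phi$. A rank-one term $fg^T$ of $\Delta$ contributes

$$\{n(n-1)(n-2)\}^{-1}\sum_{i,j,k\text{ distinct}}(f_{ij},f_{ji})^T(g_{ik},g_{ki}).$$

By (S8), the resulting matrix converges to $D_*=D-(1^T\Phi1)11^T$. It contributes $E(U^TD_*U)=B_F-\Gamma$ to the limit of (S10). The averages over (0) and (a) are $O_p(1)$ and multiply sums with $O(n^2)$ terms, so they contribute nothing. This gives $B_E$.

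For $\hat V_F$ we add configuration (e). As $X^T1=0$, the entries of each of the last three terms of (S9) sum to zero. Their sums over disjoint pairs are thus minus their sums over overlapping pairs, which are $O_p(n^3)$. The average of $\Delta$ over (e) therefore tends to $-1^T\Phi1$. In the same way,

$$n^{-3}\sum_{ij,\,kl\text{ disjoint}}x_{ij}x_{kl}^T\to-E(U^T11^TU)$$

for the centred covariates. The added contribution is $\Gamma$, which gives $B_F$.

Finally, take one normal covariate. Then (S10) is a fixed polynomial in $A_n^{-1}$ and in normalized sums whose moments of every order are bounded. The centred covariance has trace of order $n^2$ and at most four distinct nonzero eigenvalues, each of multiplicity at least $n-1$. So $A_n$ is at least a fixed positive multiple of a $\chi_m^2/m$ variable with $m\ge n-1$. Each negative moment of $A_n$ is therefore bounded for large $n$. Thus (S10) is uniformly integrable, and its expectation converges. ∎

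### S4.2 Proofs of Corollaries 2 and 3

For additive covariates, $X_{ij}$ equals $U_i+JU_j$ plus independent centred noise. By (S1), each normal covariate array considered here has this form in distribution. Put $\tilde H=U^TU-E(U^TU)$ and $\tilde W=U^T\Phi U-\Sigma$. Then $H=2I+\tilde H$ and $W=2\Sigma+\tilde W$, so

$$B_{DC}=-4\Sigma-\Gamma+E(\tilde H\Sigma\tilde H-\tilde H\tilde W-\tilde W\tilde H).\tag{S11}$$

Let $p=1$, and work in an eigenbasis of $C$. Its eigenvalues satisfy $\lambda_1+\lambda_2\le1$, and

$$\Sigma=\sum_k\Phi_{kk}\lambda_k,\qquad B_F=\sum_k\Phi_{kk}\lambda_k(\lambda_1^2+\lambda_2^2-2\lambda_k).$$

The factor in parentheses lies in $[-1,1]$. Hence $|B_F|\le\Sigma$, a bound found in Marrs et al. (2023).

*Proof of Corollary 2.* Normality gives $E(\tilde H^2)=2\operatorname{tr}(C^2)$ and $E(\tilde H\tilde W)=2\operatorname{tr}(\Phi C^2)$. So (S11) becomes $B_{DC}=2B_F-4\Sigma-\Gamma$. Since $\Gamma\ge0$,

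$$B_{DC}-B_E=B_F-4\Sigma\le-3\Sigma,\qquad B_{DC}+B_E=3B_F-4\Sigma-2\Gamma\le-\Sigma.$$

This proves $B_{DC}\le-|B_E|-\Sigma$. Next,

$$B_{DC}+2B_E=4B_F-4\Sigma-3\Gamma\le0,\qquad B_{DC}-2B_E=\Gamma-4\Sigma,$$

which proves the equivalence. Finally, $C=\operatorname{diag}(1,0)$ and $\Phi=\operatorname{diag}(0,1)$ give $\Sigma=B_F=0$ and $\Gamma=1$. Then $B_{DC}=B_E=-1$. ∎

*Proof of Corollary 3.* Let $u_1,u_2$ be the independent principal components. If their kurtoses are at most 3, then

$$E(\tilde H^2)=\sum_k\operatorname{var}(u_k^2)\le2,\qquad E(\tilde H\tilde W)=\sum_k\Phi_{kk}\operatorname{var}(u_k^2)\ge0.$$

So $B_{DC}\le-2\Sigma\le-2|B_F|$ by (S11).

For the counterexamples, let $C$ have eigenvalue $1-\epsilon$ along $(1,1)^T$ and $\epsilon$ along $(1,-1)^T$. Let $\Phi$ project onto the second direction. Then $\Gamma=0$ and $\Sigma=\epsilon$. Give $u_1$ kurtosis $\gamma$, and take $u_2$ normal. As $\epsilon\to0$,

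$$B_{DC}/\epsilon\to\gamma-5,\qquad B_F/\epsilon\to1.$$

This proves (i). With $u_1$ normal, it also shows that the limiting constant 2 is sharp for fixed parameters.

For (ii), take $p$ independent normal copies of this covariate. Then $\Sigma=\epsilon I$ and

$$E(\tilde H^2)=(p+1)\operatorname{tr}(C^2)I,\qquad E(\tilde H\tilde W)=(p+1)\operatorname{tr}(\Phi C^2)I,\qquad D=p(\epsilon C-C\Phi-\Phi C).$$

Hence $B_{DC}/\epsilon\to(p-3)I$ and $B_F/\epsilon\to pI$. Taking $p=2$ and $p=4$ proves (ii). ∎
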